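# Algorithmic capacity of the narrow u-function binary perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $u$-function binary perceptron asks for a vector $\mathbf w\in\{\pm1\}^N$ whose projections on $M=\alpha N$ Gaussian patterns all avoid the interval $(-K,K)$. Its storage capacity diverges like $1/K$ as $K\to0$. We ask whether the density reachable by algorithms also diverges. For online algorithms and for noise-stable algorithms we prove that it does not: it stays between two positive constants. At larger densities both classes fail even for thresholds $K$ that vanish with $N$. For $\alpha\ge7$ and $K\le1/10$, an online algorithm succeeds with probability at most $2e^{-KM/500}$, which is the performance of a random guess up to the constant in the exponent. For fixed $\alpha\ge100$ and $1\ll D\ll N$, the largest $K$ reachable by $D$-stable algorithms is $(D/N)^{1+o(1)}$, and exhaustive search over $D$ weights attains it. This class contains normalized polynomials of degree of order $D$ with randomized rounding. The obstruction is a Cantor set of solutions that has a description of length $O(N)$ and yet meets a random slab with constant probability.

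## I. INTRODUCTION

This paper concerns the search for solutions of the $u$-function binary perceptron (UBP) of Aubin, Perkins and Zdeborová [1]. Let $\mathbf X\in\mathbb R^{M\times N}$ have independent Gaussian entries of mean zero and variance $1/N$. A vector $\mathbf w\in\{\pm1\}^N$ is a *solution* at threshold $K>0$ if its *margin* satisfies

$$
\kappa(\mathbf w):=\min_{1\le\mu\le M}\big|(\mathbf X\mathbf w)_\mu\big|\ \ge\ K. \tag{1}
$$

When the density $\alpha$ is specified, $M=\lfloor\alpha N\rfloor$. Let $Z$ be a standard Gaussian and put $p_K=\mathbb P[|Z|\ge K]$. Under a numerical hypothesis, [1] shows that for $K<K^*\simeq0.817$ the storage capacity equals the first moment bound

$$
\alpha_c(K)=\frac{-\log2}{\log p_K}\ \sim\ \frac{\sqrt{\pi/2}\,\log 2}{K}\qquad(K\to0). \tag{2}
$$

A narrow $u$-function thus stores arbitrarily many patterns per weight. Each constraint removes only a thin slab from the cube, and at $K=0$ every vector is a solution. One might expect that thinner slabs are also easier to avoid. We ask whether this is so: *does the density at which solutions can be found diverge as $K\to0$?*

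The search problem has been studied extensively for the other two constraints of [1]. For a narrow rectangle, the best known algorithms reach densities of order $K^2$. Online algorithms cannot exceed this order, and stable algorithms fail above order $K^2\log(1/K)$ [2–4]. For the step function, algorithms were given in [5–7]. Jo and Lee determined its online threshold [8], and Zhang and Sun determined its zero-margin threshold for algorithms close to Lipschitz maps [9].

The closest general result is due to Huang, Sellke and Sun [10]. They characterize, by a stochastic control problem, the limiting empirical laws of $\mathbf X\mathbf w$ that Lipschitz algorithms can produce. This applies in principle to each fixed $K$, but we know of no evaluation of it for the narrow $u$-function. Moreover, a limiting law cannot detect an empty interval whose width vanishes with $N$.

We consider online algorithms, which read the columns of $\mathbf X$ one at a time, and stable algorithms, whose output changes little under a small perturbation of $\mathbf X$. Let $\alpha_{\rm on}(K)$ and $\alpha_{\rm st}(K)$ be the suprema of the densities at which these classes find a solution with high probability. Our results, stated precisely in Sections II and III, are the following.

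- **The algorithmic capacities are bounded.** There is $c_0>0$ such that for all $0<K\le1$,
$$
c_0\le\alpha_{\rm on}(K)\le7,\qquad c_0\le\alpha_{\rm st}(K)\le100 .
$$
The ratio of storage capacity to algorithmic capacity is therefore of order $1/K$.
- **Online algorithms fall to the level of a random guess.** For $\alpha\ge7$ their margin is of order at most $1/M$, although solutions with margin of order $1/\alpha$ exist.
- **Stable algorithms fall to the level of exhaustive search.** For fixed $\alpha\ge100$ and $1\ll D\ll N$, the best margin of a $D$-stable algorithm is $(D/N)^{1+o(1)}$. Trying all $2^D$ values of $D$ weights attains it.

None of these statements uses the numerical hypothesis of [1]. Table I summarizes them. The barriers concern the stated classes, and we do not prove hardness for all polynomial-time algorithms.

| Method | Fixed density | Best margin | Source |
|---|---|---|---|
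| Unrestricted | $\alpha\ge1$ | order $1/\alpha$ | Theorem 8, first moment |
| Online, stable and polynomial time | $\alpha\le c_0$ | at least $1$ | Theorem 9 |
| Random guess | any $\alpha$ | order $1/M$ | direct computation |
| Online | $\alpha\ge7$ | order $1/M$ | Theorem 2 |
| $D$-stable, $1\ll D\ll N$ | $\alpha\ge100$ | $(D/N)^{1+o(1)}$ | Theorems 3 and 8 |

*Table I. Margins attainable in the UBP as $N\to\infty$.*

The barriers come from a mismatch between two dimensions. Consider a Cantor-like subset of the cube with about $\Delta^{-s}$ clusters at Hamming scale $\Delta N$. Describing it takes about $N\sum_\Delta\Delta^{1-s}\log(1/\Delta)$ bits, summed over dyadic $\Delta$. This is $O(N)$ if $s<1$. On the other hand, projections of vectors at distance $\Delta N$ differ by about $\sqrt\Delta$. If $s>1/2$ and the set has about $1/K$ points, one of its projections therefore falls in $(-K,K)$ with probability bounded away from zero. For $1/2<s<1$, a number of patterns proportional to $N$ destroys all such sets, *however small $K$ is*. A successful algorithm would produce one on a family of correlated instances.

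This argument belongs to the overlap gap method of Gamarnik and Sudan [11], and uses trees as in the branching version of Huang and Sellke [12]. Selecting outputs along a path of instances follows [13, 14]. The use of positivity of the noise operator to reach vanishing success probability comes from [15]. Bounding a hitting probability by an energy is classical in potential theory [16]. A correspondence between degree and exhaustive search was previously proved for number partitioning by Mallarapu and Sellke [17]. Our additions are the dimension window above and an adaptive construction of the tree that gives the sharp exponent of $D/N$.

We close with the spherical model, $|\mathbf w|^2=N$, where Bang's argument for the plank problem [18] shows that efficient search does not collapse. Fix $\alpha\ge1$, take $\mathbf s\in\{\pm1\}^M$ and put $\mathbf v=\mathbf X^{\mathsf T}\mathbf s$. Flip single signs as long as this raises $|\mathbf v|^2$ by at least $1$. With high probability $\|\mathbf X\|_{\rm op}^2\le5\alpha$ and every row has $|\mathbf X_\mu|^2\ge3/4$. The search then stops within $5\alpha M$ flips, with $s_\mu\langle\mathbf X_\mu,\mathbf v\rangle\ge|\mathbf X_\mu|^2-1/4\ge1/2$ for all $\mu$. Hence $\sqrt N\,\mathbf v/|\mathbf v|$ has margin at least $1/(5\alpha)$.

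## II. PROOF OF THE ALGORITHMIC BARRIERS

An *algorithm* is a measurable map $\mathcal A(\mathbf X,\omega)\in\{\pm1\}^N$, where the seed $\omega$ is independent of $\mathbf X$. Running time is not restricted. Let $(\mathbf X(t))_{t\ge0}$ be the stationary Ornstein–Uhlenbeck process whose entries are independent with covariance $e^{-|t-t'|}/N$. With $d_H$ the Hamming distance, put

$$
H(\tau)=d_H\big(\mathcal A(\mathbf X(0),\omega),\ \mathcal A(\mathbf X(\tau),\omega)\big).
$$

The letters $C,c$ denote positive absolute constants.

**Definition 1.**

1. An algorithm is *online* if its $i$-th coordinate depends only on $\omega$ and the first $i$ columns of $\mathbf X$.
2. A sequence of algorithms is *stable* if $H(\tau_N)/N\to0$ in probability for some $\tau_N$ with $N\tau_N\to\infty$.
3. For $D\ge1$, an algorithm is *$D$-stable* if $\mathbb E H(\tau)\le N\sqrt{D\tau}+D$ for all $\tau>0$.

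A $D$-stable sequence with $D=o(N)$ is stable, as one sees by taking $\tau_N=(DN)^{-1/2}$. Here are three ways to obtain $D$-stable algorithms.

- Let $f:\mathbb R^{M\times N}\to\mathbb R^N$ be a polynomial of degree $D$ with $\mathbb E|f|^2\le BN$, where $B\ge1$. Round it by $w_i=\operatorname{sign}(f_i-U_i)$, with seeds $U_i$ uniform on $[-1,1]$. The Hermite expansion gives $\mathbb E|f(\mathbf X(0))-f(\mathbf X(\tau))|^2\le2BD\tau N$, and $w_i$ changes with conditional probability at most half the change in $f_i$. By Cauchy–Schwarz, this algorithm is $BD$-stable.
- The sign of any polynomial of degree $k$ changes with probability at most $(k/\pi)\arccos e^{-\tau}\le k\sqrt\tau$, by Kane's theorem [19]. Coordinatewise signs of such polynomials are therefore $k^2$-stable, with no normalization.
- A $D$-stable algorithm followed by any procedure that changes at most $k$ coordinates is $(D+2k)$-stable.

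Our two main theorems are as follows.

**Theorem 2.** *Let $M\ge7N$ and $0<K\le1/10$. Every online algorithm satisfies*
$$
\mathbb P[\kappa(\mathcal A)\ge K]\le2e^{-KM/500}.
$$

For comparison, a fixed vector is a solution with probability $p_K^M\ge e^{-KM}$ in this range of $K$.

**Theorem 3.** *Let $M\ge100N$.*

1. *For every fixed $K>0$ and every stable sequence of algorithms, $\mathbb P[\kappa(\mathcal A)\ge K]\to0$.*
2. *For every $0<K\le1/10$ and every $D$-stable algorithm,*
$$
\mathbb P[\kappa(\mathcal A)\ge K]\le\Big(\frac{D}{KN}\Big)^{1/5}\exp\!\Big(C\sqrt{\log(1/K)}\Big). \tag{3}
$$
*In particular, if $D=o(N)$, then with high probability $\kappa(\mathcal A)\le\frac DN\exp\big(6C\sqrt{\log(N/D)}\big)$.*

### A. A hitting estimate

Let $(g_x)$ be $n$ jointly Gaussian variables of mean zero and variance one, with correlations $|\rho_{xy}|<1$ for $x\ne y$. Define their *energy* by

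$$
\mathcal E=\frac1{n^2}\sum_{x\ne y}\frac1{\sqrt{1-\rho_{xy}^2}}.
$$

**Lemma 4.** *If $K\le1/10$ and $nK\ge5$, then*
$$
\mathbb P\big[\min_x|g_x|<K\big]\ge\frac1{1.02\,\mathcal E+0.26}.
$$

*Proof.* Let $q=1-p_K$, so that $q\ge\sqrt{2/\pi}\,Ke^{-K^2/2}\ge0.79K$. The joint density of $(g_x,g_y)$ is at most $1/(2\pi\sqrt{1-\rho_{xy}^2})$. Hence

$$
\mathbb P[|g_x|<K,\ |g_y|<K]\le\frac{2K^2}{\pi\sqrt{1-\rho_{xy}^2}}\le\frac{e^{K^2}q^2}{\sqrt{1-\rho_{xy}^2}}.
$$

The count $Y=\#\{x:|g_x|<K\}$ therefore satisfies

$$
\frac{\mathbb EY^2}{(\mathbb EY)^2}\le e^{K^2}\mathcal E+\frac1{nq}\le1.02\,\mathcal E+0.26 .
$$

Conclude with $\mathbb P[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2$. ∎

### B. Online algorithms

*Proof of Theorem 2.* Let $p$ be the success probability, and choose $n=2^J\in[5/K,10/K)$. Put $k_j=\lceil3^{-j}N\rceil$ for $0\le j\le J$, and $k_{J+1}=0$. Split the columns into the consecutive, possibly empty, blocks

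$$
B_j=\{N-k_j+1,\dots,N-k_{j+1}\},\qquad0\le j\le J.
$$

For each $j$ and each binary word of length $j$, draw an independent copy of the columns in $B_j$. For $x\in\{0,1\}^J$, let $\mathbf X^x$ use on $B_j$ the copy indexed by $(x_1,\dots,x_j)$. Run the algorithm on all $n$ matrices with a common seed.

*All runs succeed with probability at least $p^n$.* Let $\mathcal F_j$ be generated by the seed and the blocks $B_0,\dots,B_j$ along one fixed branch. Let $u_j$ be the conditional probability, given $\mathcal F_j$, that all runs below the depth-$j$ vertex of this branch succeed. The two subtrees of a vertex are conditionally independent and identically distributed, so $u_{j-1}=\mathbb E[u_j\mid\mathcal F_{j-1}]^2$. Jensen's inequality gives $\mathbb Eu_0\ge(\mathbb Eu_J)^{2^J}=p^n$.

*There are few possible outputs.* Since the algorithm is online, the restriction of the output $\mathbf w^x$ to $B_j$ depends on $x$ only through $(x_1,\dots,x_j)$. A family $(\mathbf w^x)$ with this property is specified by

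$$
\sum_{j=0}^J2^j(k_j-k_{j+1})=N+\sum_{j=1}^J2^{j-1}k_j\le2N+n
$$

signs.

*Each family is unlikely to consist of solutions.* Fix such a family and a row $\mu$, and set $g_x=(\mathbf X^x\mathbf w^x)_\mu$. If $x$ and $y$ first differ at position $j$, then $\rho_{xy}=1-k_j/N\in[0,1-3^{-j}]$. Such pairs form a fraction $2^{-j}$ of all ordered pairs. Therefore

$$
\mathcal E\le\sum_{j\ge1}\frac{2^{-j}}{\sqrt{2\cdot3^{-j}-9^{-j}}}\le0.671+0.546+\sqrt{\tfrac{27}{53}}\sum_{j\ge3}\Big(\frac{\sqrt3}2\Big)^j<4.7 .
$$

By Lemma 4, row $\mu$ is violated in at least one run with probability at least $0.197$. The rows are independent, and $M\ge7N$, so a union bound gives

$$
p^n\le2^{2N+n}(0.803)^M\le2^ne^{-M/50}.
$$

Take $n$-th roots and use $n<10/K$. ∎

### C. Stable algorithms

A stable algorithm need not produce outputs at prescribed distances. We will instead follow $\mathbf X(t)$ and record outputs adaptively. Two recorded points may be decorrelated because the output has moved or because time has passed. The tree below allows either possibility at every branching.

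Fix $K\le1/10$, and define for $j\ge1$

$$
b_j=2^{j+2},\qquad n_j=b_1\cdots b_j=2^{j(j+5)/2},\qquad R_j=\frac{4^{-j}}{n_j},\qquad\Delta_j=\min\Big\{2R_j,\ \frac{4^j}{n_{j-1}^2}\Big\},
$$

with $n_0=R_0=1$. Note that $R_{j-1}=4b_jR_j$. Let $J$ be the least integer with $n_J\ge5/K$. Then

$$
2\le J\le C\sqrt{\log(1/K)},\qquad n_J\le5\cdot2^{J+2}/K. \tag{4}
$$

The displacements $R_j\approx1/n_j$ are nearly as large as the counting allows. The waiting times $\Delta_j\approx1/n_j^2$ are nearly as small as the energy allows. This second choice keeps the walk short and produces the sharp exponent in (3).

Given step sizes $\tau_1,\dots,\tau_J>0$, put

$$
m_j=\lceil\Delta_j/\tau_j\rceil,\qquad T=\sum_{j=1}^Jn_jm_j .
$$

Since $\mathbf w$ and $-\mathbf w$ have the same margin, we use the pseudometric

$$
d(\mathbf w,\mathbf w')=\frac1N\min\{d_H(\mathbf w,\mathbf w'),\ d_H(\mathbf w,-\mathbf w')\}.
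$$

#### 1. Forbidden trees

A *leaf* is a word $x\in\prod_{j\le J}\{1,\dots,b_j\}$. Leaves are ordered lexicographically, and $x^-$ denotes the predecessor of $x$. A *$j$-block* consists of all leaves with given first $j$ letters, and its *root* is its first leaf.

Every leaf other than $(1,\dots,1)$ can be written uniquely as $x=(x_1,\dots,x_j,1,\dots,1)$ with $x_j\ge2$. We call $j$ its *level*. Its *elder siblings* are the leaves $(x_1,\dots,x_{j-1},i,1,\dots,1)$ with $i<x_j$. At most $n_j$ leaves have level $j$.

A *tree* assigns a time $t_x$ and a vector $\mathbf w_x\in\{\pm1\}^N$ to each leaf. We require $t_{(1,\dots,1)}=0$ and, for each leaf $x$ of level $j$:

- **(T1)** $t_x-t_{x^-}\in\{\tau_j,2\tau_j,\dots,m_j\tau_j\}$.
- **(T2)** $d(\mathbf w_x,\mathbf w_y)\le4R_j$ for some elder sibling $y$.
- **(T3)** Either $t_x-t_{x^-}\ge\Delta_j$, or $d(\mathbf w_x,\mathbf w_y)\ge3R_j$ for every elder sibling $y$.

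Property (T2) implies that

$$
\text{every vector in a $j$-block is within distance $R_j$ of the vector at its root.} \tag{5}
$$

This is trivial for $j=J$. Suppose it holds for $j$. Inside a $(j-1)$-block, the root of the $i$-th $j$-block is within $4(i-1)R_j$ of the first root, by (T2) and induction on $i$. All leaves are thus within $(4b_j-3)R_j\le R_{j-1}$ of the first root. This argument uses (T2) only for the leaves of the block in question, so it also applies to completed blocks of a partially built tree.

**Lemma 5.** *Let $M\ge100N$. The probability that some tree has $\mathbf w_x$ a solution of $\mathbf X(t_x)$ for every leaf $x$ is at most $\exp(4JT-M/50)$.*

*Proof.* We first count trees. For $r\le1/2$, a Hamming ball of radius $rN$ has at most $\exp(Nr\log(e/r))$ points. A leaf of level $j$ is specified by its waiting time, an elder sibling, a global sign, and a point in a ball of radius $4R_jN$. The logarithm of the number of trees is thus at most

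$$
N\log2+N\sum_{j\ge1}4n_jR_j\log\frac e{4R_j}+\sum_{j=1}^Jn_j\log(2b_jm_j).
$$

The middle sum equals

$$
\sum_{j\ge1}4^{1-j}\Big(1+\frac{j^2+9j-4}2\log2\Big)=\frac43+\frac{184}{27}\log2<6.1 .
$$

The last sum is at most $4JT$, since $\log(2b_j)\le3J$ and $\log m_j\le m_j$. So there are at most $\exp(7N+4JT)$ trees.

Now fix a tree and a row $\mu$. The standard Gaussians $g_x=(\mathbf X(t_x)\mathbf w_x)_\mu$ have

$$
|\rho_{yz}|=e^{-|t_y-t_z|}\big(1-2d(\mathbf w_y,\mathbf w_z)\big).
$$

Suppose $y<z$ first differ at position $j$, and let $x$ be the root of the $j$-block of $z$. Then $x$ has level $j$, and the root of the $j$-block of $y$ is an elder sibling of $x$.

If the first alternative of (T3) holds at $x$, then $t_z-t_y\ge\Delta_j$, because $y\le x^-<x\le z$. If the second holds, (5) gives $d(\mathbf w_y,\mathbf w_z)\ge3R_j-2R_j\ge\Delta_j/2$. In both cases $|\rho_{yz}|\le e^{-\Delta_j}$. As $\Delta_j\le1/16$, it follows that $1-\rho_{yz}^2\ge15\Delta_j/8$.

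At most a fraction $1/n_{j-1}$ of ordered pairs first differ at position $j$. Hence

$$
\mathcal E\le\sqrt{\frac8{15}}\sum_{j\ge1}\frac1{n_{j-1}\sqrt{\Delta_j}}\le\sqrt{\frac8{15}}\sum_{j\ge1}\Big(2^{(6+3j-j^2)/4}+2^{-j}\Big)\le14\sqrt{\frac8{15}}<10.3 .
$$

By Lemma 4, the row is violated at some leaf with probability at least $1/11$. The rows are independent, so the probability in the statement is at most $\exp(7N+4JT-M/11)$. Finally, $M/11-7N\ge M/50$. ∎

#### 2. A set of instances in which the walk can remain

A *state* is a pair $\xi=(\mathbf X,\omega)$, and $\nu$ denotes its law. A *$j$-step* runs the Ornstein–Uhlenbeck process for time $\tau_j$ and keeps $\omega$ fixed. The step is *short* if the output of the algorithm changes in at most $NR_j$ coordinates.

Let $S$ be the set of states on which the algorithm succeeds, and assume $p=\nu(S)>0$. Suppose that

$$
\mathbb P[H(\tau_j)>NR_j]\le\delta:=\Big(\frac p{4J}\Big)^2\qquad(1\le j\le J). \tag{6}
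$$

**Lemma 6.** *Under (6), there is $F\subseteq S$ with $\nu(F)\ge p/2$ and the following property. From every $\xi\in F$ and for every $j$, a $j$-step is short and ends in $F$ with probability at least $\gamma:=p/(8J)$.*

*Proof.* Put $F_0=S$. Obtain $F_{r+1}$ from $F_r$ by deleting every state from which, for some $j$, a short $j$-step into $F_r$ has probability less than $\gamma$. Let $F=\bigcap_rF_r$. By continuity of measure, $F$ has the stated transition property. It remains to bound the deleted mass.

Let $U_j$ be the set of deleted states for which $j$ was the least index causing the deletion, and put $u=\nu(U_j)$. Consider a $j$-step $\xi\to\xi'$ with $\xi\sim\nu$. If both states lie in $U_j$, then one of them was deleted no later than the other, so the other was still present in that round. By reversibility and the deletion rule,

$$
\mathbb P[\xi,\xi'\in U_j,\ \text{the step is short}]\le2\gamma u .
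$$

The transition operator $P_\tau$ is self-adjoint in $L^2(\nu)$, so

$$
\mathbb P[\xi,\xi'\in U_j]=\|P_{\tau_j/2}\mathbf 1_{U_j}\|_2^2\ge u^2 .
$$

Thus $u^2\le2\gamma u+\delta$, and $u\le2\gamma+\sqrt\delta=p/(2J)$. Sum over $j$. ∎

#### 3. Growing a tree

**Proposition 7.** *If $M\ge100N$ and (6) holds, then $pM\le500JT$.*

*Proof.* Assign time $0$ and the output $\mathcal A(\mathbf X(0),\omega)$ to the first leaf. Treat the other leaves in order.

For a leaf $x$ of level $j$, start at time $t_{x^-}$ and make $j$-steps. Stop after the first step at which the current output has distance at least $3R_j$ from the vectors of all elder siblings, or after $m_j$ steps if that comes first. Record the current time and output as $(t_x,\mathbf w_x)$. Properties (T1) and (T3) hold by construction, and the whole walk takes at most $T$ steps.

Let $G$ be the event that the walk starts in $F$ and that all its steps are short and end in $F$. The type of each step is determined by the past. Lemma 6 and the Markov property therefore give

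$$
\mathbb P[G]\ge\frac p2\Big(\frac p{8J}\Big)^T .
$$

We check (T2) on $G$, by induction along the leaves. Consider the output just before the last step taken for $x$. If only one step was taken, this output is $\mathbf w_{x^-}$, which is within $R_j$ of the vector of an elder sibling by (5). If more steps were taken, it is within $3R_j$ of such a vector, since the walk had not stopped. The last step adds at most $R_j$, which proves (T2).

On $G$ we have built a tree of solutions. Comparing with Lemma 5, and using $\log(8J)\le2J$,

$$
\frac M{50}\le4JT+(T+1)\log\frac{8J}p\le4JT+2T\Big(2J+\frac1p\Big)\le\frac{10JT}p .\qquad∎
$$

#### 4. Proof of Theorem 3

For part 1, we may decrease $K$ and assume $K\le1/10$. Suppose $p$ stays bounded away from zero along a subsequence. Take every step size equal to the $\tau_N$ of Definition 1. The numbers $J,n_j,R_j$ do not depend on $N$, so (6) holds for large $N$ in the subsequence. But $T\le Jn_J(1+1/\tau_N)=o(N)$, which contradicts Proposition 7.

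For part 2, assume $p>0$. If $D/N>\delta R_J/2$, then (4) gives

$$
p^5\le p^2<32J^2\,4^Jn_J\frac DN\le e^{CJ}\frac D{KN}.
$$

Otherwise set $\tau_j=(\delta R_j)^2/(4D)$. Markov's inequality and $D$-stability give

$$
\mathbb P[H(\tau_j)>NR_j]\le\frac{\sqrt{D\tau_j}+D/N}{R_j}\le\delta,
$$

which is (6). Since $\Delta_j/R_j^2\le64^jb_j^2=16\cdot256^j$, we have $m_j\le65\cdot256^jD/\delta^2$. By (4),

$$
T\le e^{CJ}\frac D{Kp^4}.
$$

Proposition 7 now gives $p^5\le e^{CJ}D/(KM)$. In both cases (3) follows from the bound on $J$ in (4).

For the last assertion, substitute $K=(D/N)\exp(6C\sqrt{\log(N/D)})$ in (3). This $K$ tends to zero and is at least $D/N$, so the right side is at most $\exp(-\frac C5\sqrt{\log(N/D)})\to0$. ∎

## III. ALGORITHMS THAT MATCH THE BARRIERS

### A. Exhaustive search over a subcube

Let $Q_k$ be the set of sign vectors equal to $+1$ outside the first $k$ coordinates. Returning the best vector of $Q_k$ takes time $2^k\operatorname{poly}(M,N)$. This algorithm is $k$-stable, because $H(\tau)\le k$ always.

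**Theorem 8.** *Let $1\le k\le N\le M$. With probability at least $1-Ce^{-k/100}$, some $\mathbf w\in Q_k$ has $\kappa(\mathbf w)\ge k/(100M)$.*

Taking $k=\lfloor D\rfloor$ shows that the exponent of $D/N$ in Theorem 3 is optimal among $D$-stable algorithms. Taking $k=N$ gives $\alpha_c(K)\ge1/(100K)$ for $K\le1/100$. The proof adds the constraints one at a time, in the manner of Talagrand [20].

*Proof.* Put $K=k/(100M)$. Let $S_\mu\subseteq Q_k$ be the set of vectors satisfying the first $\mu$ constraints. Call step $\mu$ *active* if $|S_{\mu-1}|\ge2^ke^{-k/16}$. Set $Y_\mu=1-|S_\mu|/|S_{\mu-1}|$ at active steps, and $Y_\mu=0$ otherwise.

Suppose that $\sum_\mu Y_\mu<k/32$ and that every $Y_\mu\le1/2$. Since $1-y\ge e^{-2y}$ on $[0,1/2]$, induction shows that every step is active and that $S_M\ne\emptyset$. It suffices to bound the probability that either condition fails.

Given the earlier rows, $Y_\mu\in[0,1]$ has mean at most $1-p_K\le K$, so $e^{Y_\mu}$ has mean at most $e^{2K}$. Hence

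$$
\mathbb P\Big[\sum_\mu Y_\mu\ge k/32\Big]\le e^{2KM-k/32}\le e^{-k/100}.
$$

Next, condition on the rows before an active step $\mu$, and put $m=\lceil k/32\rceil$. The moment $\mathbb EY_\mu^m$ is the probability that $m$ independent uniform elements $\mathbf w^1,\dots,\mathbf w^m$ of $S_{\mu-1}$ all violate row $\mu$. Let $\mathbf v^i\in\{\pm1\}^k$ consist of the first $k$ coordinates of $\mathbf w^i$. Call the sample *spread* if each $\mathbf v^i$ is at Euclidean distance at least $\sqrt{k/2}$ from the span of the earlier ones.

For a spread sample, each $(\mathbf X\mathbf w^i)_\mu$ with $i\ge2$ has conditional variance at least $k/(2N)$ given the earlier ones. It therefore lies in $(-K,K)$ with conditional probability at most $2K\sqrt{N/(\pi k)}\le1/80$.

To see that most samples are spread, let $\Pi$ be an orthogonal projection of rank at most $m$ in $\mathbb R^k$. For $\mathbf v$ uniform on $\{\pm1\}^k$ and an independent standard Gaussian vector $\mathbf g$,

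$$
\mathbb Ee^{|\Pi\mathbf v|^2/4}=\mathbb Ee^{\langle\Pi\mathbf g,\mathbf v\rangle/\sqrt2}\le\mathbb Ee^{|\Pi\mathbf g|^2/4}\le2^{m/2}.
$$

Thus $\mathbb P[|\Pi\mathbf v|^2>k/2]\le2^{m/2}e^{-k/8}$. Sampling from $S_{\mu-1}$ increases this probability by a factor at most $e^{k/16}$.

For any sample, the first vector violates row $\mu$ with probability at most $K$. Combining these bounds,

$$
\mathbb P[Y_\mu>1/2]\le2^m\,\mathbb EY_\mu^m\le2^mK\big(80^{1-m}+m2^{m/2}e^{-k/16}\big)\le CKe^{-k/50}.
$$

Sum over $\mu$ and use $KM=k/100$. ∎

### B. Constant margin at low density

Any algorithm for the step function with threshold $K$ also solves the UBP, and such algorithms are known at low density [5–7]. We give a weighted variant of the multiscale majority rule of Kim and Roche [5], to verify that a single algorithm belongs to both of our classes.

**Theorem 9.** *There is $c>0$ such that, for fixed $K>0$ and $0<\alpha\le c/(1+K)^2$, a stable sequence of online polynomial-time algorithms finds a solution with high probability.*

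*Proof.* Let $L=\lfloor\frac12\log_2N\rfloor$. Take consecutive blocks of $N_r=\lfloor2^{-r}N\rfloor$ columns for $1\le r\le L$, and give weight $+1$ to the remaining $O(\sqrt N)$ columns. Put

$$
\theta_r=K+1+\sum_{s\ge r}2^{-s/4},\qquad\mathbf y^0=0 .
$$

Write $\mathbf X_{\cdot i}$ for column $i$. In round $r$, define

$$
\mathbf v^r=(\theta_r\mathbf 1-\mathbf y^{r-1})_++2^{-r}\mathbf 1,\qquad\boldsymbol\lambda^r=\mathbf v^r/|\mathbf v^r| .
$$

For each $i$ in block $r$, set $a_i=\langle\mathbf X_{\cdot i},\boldsymbol\lambda^r\rangle$ and $w_i=\operatorname{sign}a_i$. Then let $\mathbf y^r=\mathbf y^{r-1}+\sum_iw_i\mathbf X_{\cdot i}$, summed over the block. This rule is online and runs in polynomial time.

*Success.* Given the earlier blocks, the components of the new columns orthogonal to $\boldsymbol\lambda^r$ are independent of the $a_i$. Using an auxiliary independent $g_r\sim\mathcal N(0,N_r/N)$, we may write

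$$
\mathbf y^r-\mathbf y^{r-1}=\mathbf G^r+\Big(\sum_i|a_i|-g_r\Big)\boldsymbol\lambda^r,\qquad\mathbf G^r\sim\mathcal N\Big(0,\frac{N_r}NI_M\Big).
$$

We claim that with high probability, for all $r\le L$,

$$
\sum_i|a_i|-g_r\ge\frac{N_r}{2\sqrt N},\qquad\big|(-\mathbf G^r-2^{-r/4}\mathbf 1)_+\big|\le C2^{-r}\sqrt M. \tag{7}
$$

The first quantity has mean $\sqrt{2/\pi}\,N_r/\sqrt N$ and variance at most $2N_r/N$. The coordinates in the second are independent and stochastically dominated by $2^{-r/2}(Z-2^{r/4})_+$, whose second and fourth moments are at most $C4^{-r}$ and $C16^{-r}$. By Chebyshev's inequality, round $r$ fails with probability $O(1/N_r+1/M)$. These probabilities sum to $o(1)$.

On the event (7), we show by induction that $|\mathbf v^r|\le N_r/(2\sqrt N)$. For $r=1$ this follows from $|\mathbf v^1|\le(K+7)\sqrt M$, provided $c$ is small. If it holds for $r$, then coordinatewise

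$$
\mathbf y^r\ge\mathbf y^{r-1}+\mathbf v^r+\mathbf G^r\ge\theta_r\mathbf 1+\mathbf G^r .
$$

Since $\theta_r-\theta_{r+1}=2^{-r/4}$, (7) gives $|\mathbf v^{r+1}|\le C2^{-r}\sqrt M$. This is at most $N_{r+1}/(2\sqrt N)$ for small $c$, completing the induction.

The entries of $\mathbf G^L$, and the contributions of the remaining columns, are centered Gaussians of variance $O(N^{-1/2})$. They are $o(1)$ uniformly with high probability. Thus every $(\mathbf X\mathbf w)_\mu$ is at least $K+1-o(1)$.

*Stability.* Take $\tau_N=N^{-1/2}$, and use primes for the run on $\mathbf X(\tau_N)$. With high probability $\|\mathbf X\|_{\rm op}=O(1)$ and $\|\mathbf X-\mathbf X'\|_{\rm op}=o(1)$. All $o(\cdot)$ terms below are in probability.

Fix $r$ and suppose $|\mathbf y^{r-1}-\mathbf y'^{\,r-1}|=o(\sqrt N)$. Since $|\mathbf v^r|\ge2^{-r}\sqrt M$, we get $|\boldsymbol\lambda^r-\boldsymbol\lambda'^{\,r}|=o(1)$, and hence $\sum_i(a_i-a_i')^2=o(1)$ over block $r$. The variables $\sqrt Na_i$ are independent standard Gaussians. For every $\eta>0$, the number of differing signs in this block is at most

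$$
\#\{i:\sqrt N|a_i|\le\eta\}+\frac N{\eta^2}\sum_i(a_i-a_i')^2\le(\eta+o(1))N .
$$

It is therefore $o(N)$, and the operator norm bounds give $|\mathbf y^r-\mathbf y'^{\,r}|=o(\sqrt N)$.

By induction, the two outputs differ in $o(N)$ places on any fixed number $r$ of blocks. At most $2^{-r}N+r$ columns come after those blocks. Letting $r\to\infty$ proves $H(\tau_N)/N\to0$. ∎

## IV. CONCLUSION

Narrowing the forbidden interval of the UBP makes the storage capacity diverge, but it changes the online and stable capacities by at most a constant factor. At low density both classes attain a constant margin. At high density online algorithms do no better than a random guess, up to constants, and $D$-stable algorithms do no better than exhaustive search over $D$ weights, up to a factor $(N/D)^{o(1)}$.

Several questions remain. By monotonicity, $\alpha_{\rm on}(K)$ and $\alpha_{\rm st}(K)$ have finite positive limits as $K\to0$. We have not computed these limits, and the constants $7$ and $100$ are not optimized. We also do not know whether the collapse of the margin occurs immediately above them, or whether the factor $\exp(C\sqrt{\log(1/K)})$ in (3) can be replaced by a power of $\log(1/K)$.

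Finally, overlap gap barriers do not always imply computational hardness [21]. It would be interesting to know whether, at some large fixed density, every polynomial-time algorithm is limited to margin $N^{-1+o(1)}$.
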